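# The Sparsest Well-Conditioned Form of the Symmetric Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the problem $Ax=\lambda Bx$, with $A$ real symmetric and $B$ positive semidefinite, can be condensed by a well-conditioned congruence that makes $B$ diagonal. If $A$ is nonsingular with $p$ positive and $q$ negative eigenvalues, $p\ge q\ge1$, then all but $pq$ of its entries above the diagonal can be annihilated with condition number at most $56\,q(q+1)\operatorname{cond}(A)^{1/2}$, whatever $B$ is. Near any pair without a common null vector there is, up to permutation, exactly one minimal pattern that can be reached with bounded condition number. We give this pattern explicitly and deduce when the tridiagonal-diagonal form of the MDR algorithm can be reached.

## 1. INTRODUCTION

Let

$$Ax=\lambda Bx \tag{1.1}$$

be given by real symmetric $n\times n$ matrices with $B$ positive semidefinite. We call $(A,B)$ a *semidefinite pair*, and we call it *regular* if $A$ and $B$ have no common null vector. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{cond}(M)=\|M\|\,\|M^{-1}\|$.

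A congruence that turns a positive definite $B$ into the identity has condition number $\operatorname{cond}(B)^{1/2}$. The Fix-Heiberger reduction [8] limits this number by discarding small eigenvalues of $B$. The MDR algorithm of Bunse-Gerstner [4] only requires $B$ to become diagonal. It makes $A$ tridiagonal by elementary congruences, each of minimal condition number, and then iterates on this condensed pair. Tisseur [14] treats the same form for indefinite pairs and also proves an optimality property of the elementary transformations. Such properties give no bound, independent of $B$, for the product of the transformations. The error analyses in [5, 12] concern methods of a different kind.

For diagonalization the obstacle is already visible in [4]. Theorem 2.1 of that paper shows that some semidefinite pairs cannot be diagonalized, and its Example 3.1 exhibits an ill-conditioned step close to such a pair. This suggests the question studied here. *If $B$ is to become diagonal and the whole congruence is to stay well conditioned, which entries of $A$ can be annihilated?*

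The answer is an antitriangular pattern. Let $A$ be nonsingular with $p$ positive and $q$ negative eigenvalues, $p\ge q\ge 1$. Then $B$ can be made diagonal, and $A$ reduced to its diagonal and $q$ nested arrows, with a condition number bounded in terms of $q$ and $\operatorname{cond}(A)$ alone. For $p=4$, $q=2$ the result is

$$\begin{bmatrix}
\times&\times&\times&\times&\times&\times\\
\times&\times&\times&\times&\times&\\
\times&\times&\times&&&\\
\times&\times&&\times&&\\
\times&\times&&&\times&\\
\times&&&&&\times
\end{bmatrix}. \tag{1.2}$$

Every pattern that allows a bound in terms of $n$ and $\operatorname{cond}(A)$ contains a permuted copy of this one. We obtain the corresponding minimal pattern near every regular semidefinite pair. It depends only on the inertia of $A$ on the null space of $B$.

Antitriangular forms under orthogonal or unitary transformations were studied by Mastronardi and Van Dooren [9] for one matrix and by Mehl [10] for pencils. The closest local theory is that of miniversal deformations, worked out for complex symmetric pairs by Dmytryshyn [7]. There the congruence depends smoothly on the pair, and $B$ is not kept diagonal. Our congruences need not even be continuous. The case in which the minimal pattern is diagonal is that of definite pairs and is classical; see Crawford [6].

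Section 2 contains the definitions and two preparatory reductions. Section 3 bounds the condition number of an MDR reduction with column interchanges. Section 4 constructs the form (1.2), and Section 5 determines the minimal pattern. Consequences for tridiagonal and band forms follow in Section 6, and examples in Section 7.

## 2. INITIAL REDUCTION

A *pattern* is a graph $G$ on $\{1,\dots,n\}$. A nonsingular $M$ *reduces* $(A,B)$ to $G$ if $M^TBM$ is diagonal and $(M^TAM)_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$. Let $\kappa_G(A,B)\in[1,\infty]$ be the infimum of $\operatorname{cond}(M)$ over these $M$.

This number is unchanged if the vertices are renumbered or $A$ is replaced by $\pm A-\sigma B$. It does not increase when edges are added. A congruence of the pair by $L$ changes it by a factor of at most $\operatorname{cond}(L)$. Moreover,

$$\kappa_G(A,B)\le\liminf_{\nu\to\infty} \kappa_G(A_\nu,B_\nu)\qquad\text{if }(A_\nu,B_\nu)\to(A,B). \tag{2.1}$$

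To see this, normalize the reducing matrices to norm one and take a convergent subsequence. By (2.1), we may assume $B$ positive definite when proving our upper bounds.

We call $G$ *admissible at* $(A_0,B_0)$ if $\kappa_G$ is bounded on the semidefinite pairs in some neighborhood of $(A_0,B_0)$. Admissibility is invariant under congruence.

Let $A_{11}$ be the matrix of the quadratic form of $A_0$ on $\ker B_0$. Suppose it has $p$ positive, $q$ negative and $k$ zero eigenvalues. We call $(p,q,k)$ the *type* of the pair and put

$$m=p+q,\qquad r=k+m=\dim\ker B_0 .$$

For a regular pair, the condition for diagonalizability in [4, Theorem 2.1] reads $k=0$. The following normal form is known (compare [8]).

**Lemma 2.1.** *A regular semidefinite pair of type $(p,q,k)$ is congruent to*

$$A_0=\begin{bmatrix}0&0&I_k&0\\0&J&0&0\\I_k&0&0&0\\0&0&0&\Lambda\end{bmatrix},\qquad B_0=\operatorname{diag}(0_k,0_m,I_k,I), \tag{2.2}$$

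*where $\Lambda$ is symmetric and $J$ is any prescribed symmetric matrix of order $m$ with $p$ positive and $q$ negative eigenvalues.*

*Proof.* First arrange $B_0=\operatorname{diag}(0_r,I)$ and $A_{11}=\operatorname{diag}(0_k,J)$. Adding null vectors of $B_0$ to other basis vectors leaves $B_0$ unchanged. In this way we use $J$ to clear the rest of its block row and column.

By regularity the first $k$ rows of $A_0$ are independent. A nonsingular change of the first $k$ coordinates and an orthogonal change of the last $n-r$ bring these rows to the form shown. Adding combinations of the first $k$ basis vectors to the last $n-r$ then clears the rest of the third block row and column. ∎

The *angle* between two nonzero subspaces is the least angle between a nonzero vector of one and a nonzero vector of the other. If $S_0,N_0$ are orthonormal bases of complementary subspaces at angle $\gamma$, the Gram matrix of $[S_0,N_0]$ has extreme eigenvalues $1\pm\cos\gamma$. Hence

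$$\operatorname{cond}[S_0,N_0]=\cot(\gamma/2). \tag{2.3}$$

The next lemma is the reason why our bounds do not involve $B$.

**Lemma 2.2.** *Let $B$ be positive definite, and let $\mathcal F$ be spanned by orthonormal eigenvectors for its $j$ smallest eigenvalues, $0<j<n$. Let $\mathcal N$ have dimension $n-j$ and make an angle of at least $\varphi>0$ with $\mathcal F$. Then the angle $\gamma$ between $\mathcal N$ and its $B$-orthogonal complement $\mathcal S$ satisfies*

$$\cot\gamma\le\cot\varphi+\frac1{2\sin^2\varphi}.$$

*Proof.* Let $f\in\mathcal F$ be a unit vector and $x$ its $B$-orthogonal projection onto $\mathcal N$. Write $x=x_1+x_2$ with $x_1\in\mathcal F$ and $x_2\perp\mathcal F$. Let $\mu$ be the $j$th smallest eigenvalue of $B$. From $x^TBx=x^TBf=x_1^TBf$ we get

$$\mu\|x_2\|^2\le x_2^TBx_2=x_1^TBf-x_1^TBx_1\le\tfrac14f^TBf\le\tfrac14\mu .$$

Thus $\|x\|\sin\varphi\le\|x_2\|\le\frac12$. The component of $f-x$ orthogonal to $\mathcal N$ has norm at least $\sin\varphi$. Its component in $\mathcal N$ has norm at most $\cos\varphi+1/(2\sin\varphi)$. Since $\mathbb R^n=\mathcal F\oplus\mathcal N$, every vector of $\mathcal S$ is a multiple of such a vector $f-x$. ∎

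## 3. MDR REDUCTION WITH COLUMN INTERCHANGES

The MDR reduction [4, Lemma 3.2] triangularizes a matrix while keeping a given quadratic form diagonal. It can be arbitrarily ill conditioned even for orthogonal matrices of order two. A suitable ordering of the columns prevents this.

We choose the ordering by nested volume sampling. This idea is taken from Shah and Urschel [11], who use it to find row orderings with polynomial growth in Gaussian elimination. The expectation computed below is of the kind found in [1].

We need the following theorem of Borcea, Brändén and Liggett [3, Theorem 4.19]. It is stated here as a coupling, by means of Strassen's theorem [13].

> Let $\mu$ be a probability measure on the subsets of $\{1,\dots,p\}$ such that $\sum_S\mu(S)\prod_{l\in S}\zeta_l\ne0$ whenever all $\operatorname{Im}\zeta_l>0$. Suppose that the sizes $j-1$ and $j$ both have positive probability. Then there are random sets $S_{j-1}\subset S_j$ whose laws are $\mu$ conditioned on these two sizes.

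**Lemma 3.1.** *Let $X$ be a $q\times p$ matrix with $XX^T=I_q$, and let $C$ be positive definite of order $q$. There are a permutation matrix $\Pi$ and a nonsingular $Z$ such that*

1. *$Z^TCZ$ is diagonal;*
2. *the last $i-1$ entries of the $i$th row of $Z^TX\Pi$ vanish, for $i=1,\dots,q$;*
3. *$\operatorname{cond}(Z)\le q(q+1)$.*

*Proof.* After an orthogonal change of coordinates, $W=C^{-1}=\operatorname{diag}(w_1,\dots,w_q)$. Let $X_S$ consist of the columns of $X$ indexed by $S$, and let $X_{T,S}$ consist of the rows of $X_S$ indexed by $T$. Put $w_T=\prod_{i\in T}w_i$. For $|S|=j$, the Cauchy-Binet formula gives

$$\Delta_S:=\det(X_S^TWX_S)=\sum_{|T|=j}w_T(\det X_{T,S})^2.$$

It also gives

$$\sum_{|S|=j}(\det X_{T,S})^2=1\qquad\text{for every }T\text{ with }|T|=j. \tag{3.1}$$

Let $\mu(S)$ be proportional to $\Delta_S$, with $\Delta_\emptyset=1$. Its generating polynomial is a positive multiple of $\det(I+\sum_l\zeta_lv_lv_l^T)$, where the $v_l$ are the columns of $W^{1/2}X$. If all $\operatorname{Im}\zeta_l>0$, this matrix has positive definite imaginary part and is nonsingular. All sizes $0,\dots,q$ have positive probability. Applying the quoted theorem successively, we obtain a random chain $S_1\subset\dots\subset S_q$ with

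$$\Pr(S_j=S)=\Delta_S\Big/\sum_{|T|=j}w_T\qquad(|S|=j).$$

For $\Delta_S>0$ let $P_S=X_S(X_S^TWX_S)^{-1}X_S^TW$, the $W$-orthogonal projector onto the range of $X_S$. Cramer's rule and the Cauchy-Binet formula express it as a convex combination (see [2]):

$$P_S=\sum_{T:\ \det X_{T,S}\ne0}\frac{w_T(\det X_{T,S})^2}{\Delta_S}\;X_SX_{T,S}^{-1}E_T^T .$$

Here $E_T$ consists of the columns of $I_q$ indexed by $T$. The rows of $X_SX_{T,S}^{-1}$ indexed by $T$ form an identity matrix. Its other entries are $\pm\det X_{T',S}/\det X_{T,S}$, where $T'$ runs through the $j(q-j)$ sets obtained by exchanging one element of $T$. By convexity,

$$\Delta_S\|P_S\|_F^2\le\sum_{|T|=j}w_T\Big(j(\det X_{T,S})^2+\sum_{T'}(\det X_{T',S})^2\Big).$$

Summing over $S$ and using (3.1), we find

$$\mathbb E\,\|P_{S_j}\|_F^2\le j(q-j+1)\le (q+1)^2/4 .$$

Hence there is a chain whose projectors $P_j=P_{S_j}$ satisfy $\sum_j\|P_j\|\le q(q+1)/2$.

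Put $P_0=0$. Each difference $P_j-P_{j-1}$ has rank one, so it can be written as $y_jz_j^T$ with $\|y_j\|=\|z_j\|$. The $y_j$ are mutually $W$-orthogonal. The matrices $Y=[y_1,\dots,y_q]$ and $Z=[z_1,\dots,z_q]$ satisfy $YZ^T=P_q=I$. Therefore $Z^TCZ=(Y^TWY)^{-1}$ is diagonal, and

$$\operatorname{cond}(Z)\le\|Y\|_F\|Z\|_F=\sum_j\|P_j-P_{j-1}\|\le q(q+1).$$

Finally, $z_i^T$ annihilates the columns of $X$ indexed by $S_{i-1}$. Choose $\Pi$ so that, for every $j$, the columns indexed by $S_j$ occupy the last $j$ places. ∎

## 4. ANTITRIANGULAR REDUCTION

For $p\ge q\ge0$ let $\Gamma(p,q)=\Gamma(q,p)$ be the graph on $\{1,\dots,p+q\}$ in which $i<j$ are adjacent if

$$i\le q\quad\text{and}\quad i+j\le p+q+1 .$$

It has $\sum_{i=1}^q(p+q+1-2i)=pq$ edges, and (1.2) shows $\Gamma(4,2)$.

If $A$ is definite, we can transform it to $\pm I$ and then diagonalize $B$ orthogonally. The pair is then diagonalized with condition number $\operatorname{cond}(A)^{1/2}$. Since the sign of $A$ is immaterial, the next theorem covers all other nonsingular $A$.

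**Theorem 4.1.** *Let $A$ be nonsingular and symmetric with $p$ positive and $q$ negative eigenvalues, $p\ge q\ge1$. Let $B$ be positive semidefinite.*

*(a) There is an $M$ with $\operatorname{cond}(M)\le13\operatorname{cond}(A)^{1/2}$ such that $M^TBM$ is diagonal and the trailing $p\times p$ block of $M^TAM$ is $I_p$.*

*(b) $\kappa_{\Gamma(p,q)}(A,B)\le56\,q(q+1)\operatorname{cond}(A)^{1/2}$.*

*Proof.* A congruence of condition number $\operatorname{cond}(A)^{1/2}$ transforms $A$ to $J=\operatorname{diag}(I_p,-I_q)$, so we assume $A=J$. We also assume $B$ positive definite. For (b) this is justified by (2.1). For (a) it is justified by passing to a limit, since the matrices constructed below and their inverses are bounded independently of $B$.

*Step 1: a subspace on which $J$ is positive.* Let the columns of $F$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $B$. Take polar decompositions of the upper $p\times q$ and lower $q\times q$ blocks of $F$. After an orthogonal transformation that commutes with $J$, we have

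$$F=\begin{bmatrix}H_+\\0\\H_-\end{bmatrix},\qquad H_\pm\succeq0,\qquad H_+^2+H_-^2=I_q ,$$

with block rows of sizes $q,\ p-q,\ q$. Put $c=\cos40^\circ$, $s=\sin40^\circ$, and

$$N_0=\begin{bmatrix}cI_q&0\\0&I_{p-q}\\-sI_q&0\end{bmatrix},\qquad N_\perp=\begin{bmatrix}sI_q\\0\\cI_q\end{bmatrix}.$$

These are orthonormal bases of a subspace $\mathcal N$ and its orthogonal complement. Since $0\preceq H_\pm\preceq I$,

$$N_\perp^TF=sH_++cH_-\succeq s(H_+^2+H_-^2)=sI .$$

Thus $\mathcal N$ makes an angle of at least $40^\circ$ with the range of $F$.

Let $S_0$ be an orthonormal basis of the $B$-orthogonal complement $\mathcal S$ of $\mathcal N$. For the angle $\gamma$ between $\mathcal S$ and $\mathcal N$, Lemma 2.2 gives $\cot\gamma<2.41<\cot22.5^\circ$. Hence, by (2.3),

$$\gamma>22.5^\circ,\qquad \operatorname{cond}[S_0,N_0]<5.03. \tag{4.1}$$

Now $N_0^TJN_0=\operatorname{diag}(\cos80^\circ\, I_q,\,I_{p-q})$ and $(\cos80^\circ)^{-1/2}<2.4$. So there is a matrix $R$, a diagonal matrix times an orthogonal one, with singular values in $[1,2.4]$ and

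$$R^TN_0^TJN_0R=I_p,\qquad R^TN_0^TBN_0R\ \text{ diagonal}.$$

Let $Q$ be an orthogonal matrix that diagonalizes $S_0^TBS_0$. Then $M=[S_0,N_0]\operatorname{diag}(Q,R)$ proves (a), because $5.03\cdot2.4<13$.

*Step 2: the coupling block is well conditioned.* Let $X_0=S_0^TJN_0R$. Each nonzero vector $JN_\perp u=(su,0,-cu)$ makes an angle of $10^\circ$ with $(cu,0,-su)\in\mathcal N$. By (4.1) and the triangle inequality for angles, $\mathcal S$ makes an angle of more than $12.5^\circ$ with the range of $JN_\perp$. For a unit vector $y\in\mathcal S$ we therefore have

$$\|N_0^TJy\|=\operatorname{dist}(y,\operatorname{range}JN_\perp)\ge\sin12.5^\circ>0.2164 .$$

The $q$ singular values of $X_0$ thus lie in $[0.2164,\,2.4]$. Consequently $H=(X_0X_0^T)^{-1/2}$ has $\operatorname{cond}(H)<11.1$.

*Step 3: triangularization of the coupling block.* Apply Lemma 3.1 to $X=HX_0$ and $C=HS_0^TBS_0H$. Put

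$$M=[S_0,N_0]\operatorname{diag}(\alpha HZ,\ R\Pi),$$

where $\alpha>0$ makes the least singular value of $\alpha HZ$ equal to one. Then $M^TBM$ is diagonal and

$$M^TJM=\begin{bmatrix}*&\alpha Z^TX\Pi\\ \alpha\Pi^TX^TZ&I_p\end{bmatrix}.$$

This matrix has the pattern $\Gamma(p,q)$. The block diagonal factor of $M$ has singular values in $[1,\,11.1\,q(q+1)]$. Since $5.03\cdot11.1<56$, (b) follows. ∎

A shift removes the assumption that $A$ is nonsingular. The bound then depends on how far the pair is from having a common null vector.

**Corollary 4.2.** *Let $(A,B)$ be a semidefinite pair of order $n\ge2$ with $\|A\|,\|B\|\le1$ and $A^2+B^2\succeq\delta^2I$, $\delta>0$. Let $G=\Gamma(\lceil n/2\rceil,\lfloor n/2\rfloor)$, whose $\lfloor n^2/4\rfloor$ edges are the pairs $i<j$ with $i+j\le n+1$. Then*

$$\kappa_G(A,B)\le105\,n^{5/2}/\delta .$$

*Proof.* By (2.1) and continuity of the least eigenvalue of $A^2+B^2$, we may assume $B$ positive definite. Among $n+1$ equally spaced points of $[-1,1]$, including the endpoints, there is a $\sigma$ at distance at least $1/n$ from all eigenvalues $\lambda_j$ of (1.1). Put $H=A-\sigma B$ and $K=H+(\mathrm i/n)B$.

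For a complex unit vector $z$ let $\varepsilon=\|Kz\|\le3$. Then

$$\|Bz\|^2\le z^*Bz=n\operatorname{Im}z^*Kz\le n\varepsilon,\qquad \|Az\|\le\varepsilon+\sqrt2\,\|Bz\| .$$

So $\delta^2\le2\varepsilon^2+5n\varepsilon\le8n\varepsilon$, which gives $\|K^{-1}\|\le8n/\delta^2$.

Let $v_j$ be $B$-orthonormal eigenvectors and $\mu_j=\lambda_j-\sigma$. For a real unit vector $x$ and $y=Hx$,

$$\|Bx\|^2\le x^TBx=\sum_j\frac{(v_j^Ty)^2}{\mu_j^2}\le2\sum_j\frac{(v_j^Ty)^2}{\mu_j^2+n^{-2}}=2n\,|\operatorname{Im}y^TK^{-1}y|\le\frac{16n^2}{\delta^2}\|y\|^2 .$$

Since $2\delta^2\le4\le n^2$, it follows that

$$\delta^2\le2\|y\|^2+3\|Bx\|^2\le49n^2\|y\|^2/\delta^2.$$

Hence $\operatorname{cond}(H)\le14n/\delta^2$. Now apply Theorem 4.1, or the remark preceding it, to $(\pm H,B)$. We have $\Gamma(p,q)\subseteq G$ and $q(q+1)\le n^2/2$, and $28\sqrt{14}<105$. ∎

## 5. THE MINIMAL PATTERN

We obtain $\Gamma(p,q,k)$ from $\Gamma(p,q)$ by adding $2k$ vertices. The first $k$ are joined to each other and to all vertices of $\Gamma(p,q)$. Each of them is also joined to its own partner among the other $k$, and the partners have no further edges. The number of edges is

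$$pq+k(p+q)+\tfrac12k(k+1). \tag{5.1}$$

To prove that these edges are needed, we use the fact that a strongly graded $B$ forces the congruence to be nearly triangular.

**Lemma 5.1.** *Let $0<t\le1$, $0<\tau\le t^2$, $1\le r\le n$, and*

$$B=\operatorname{diag}(\tau^r,\tau^{r-1},\dots,\tau,\ I_{n-r}).$$

*Let $A$ be symmetric with $\|A\|\le\alpha$. There is a constant $c>0$, depending only on $n$ and $\alpha$, such that the following holds whenever*

$$M^TBM=\operatorname{diag}(d_1,\dots,d_n),\qquad d_1\le\dots\le d_n,\qquad \operatorname{cond}(M)\le c\,t^{-1/2}.$$

*(a) Call a position $(i,j)$ with $i,j\le r$ dominant if $|a_{ij}|\ge\tau/t^2$ and $|a_{gh}|\le t|a_{ij}|$ for all other positions with $g\le i$, $h\le j$. Then $M^TAM$ is nonzero in every dominant position.*

*(b) Suppose that $1\le k\le\min(r,n-r)$ and that the first $k$ rows of $A$ differ entrywise by at most $t$ from $[\,0_{k\times r},\,I_k,\,0\,]$. Then the block of $M^TAM$ in the first $k$ rows and last $n-r$ columns has rank $k$.*

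*Proof.* Normalize $\|M\|=1$ and put $K=\|M^{-1}\|$. We take $c\le1$, so that $K\tau\le\tau/t\le t$. All constants in $O(\cdot)$ depend only on $n$ and $\alpha$.

Let $b_i$ be the diagonal entries of $B$. The minimax principle gives $d_i\le b_i$. From $BM=M^{-T}\operatorname{diag}(d_i)$ we get

$$|m_{li}|\le Kd_i/b_l\le K\tau\qquad(i\le r,\ l>i).$$

Replacing these entries by zero gives a matrix $M'=M+O(K\tau)$. It is block upper triangular, with diagonal blocks $m_{11},\dots,m_{rr}$ and a trailing block $M_2$ of order $n-r$. Since $K^2\tau\le c^2$, its least singular value is at least $1/(2K)$ when $c$ is small. The same lower bound then holds for each $|m_{ii}|$, $i\le r$, and for the singular values of $M_2$ and of the leading $k\times k$ block $M_1$ of $M'$.

In a dominant position $K\tau\le t|a_{ij}|$, and so

$$(M^TAM)_{ij}=\sum_{g\le i,\ h\le j}m_{gi}\,a_{gh}\,m_{hj}+O(K\tau)=a_{ij}\big(m_{ii}m_{jj}+O(t)\big).$$

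Here $|m_{ii}m_{jj}|\ge1/(4K^2)\ge t/(4c^2)$. This proves (a) for small $c$.

The block in (b) equals $M_1^T[\,I_k,0\,]M_2+O(t)$. The $k$th singular value of the first term is at least $1/(4K^2)$, so (b) follows in the same way. ∎

**Theorem 5.2.** *Let $(A_0,B_0)$ be a regular semidefinite pair of type $(p,q,k)$. A pattern $G$ is admissible at $(A_0,B_0)$ if and only if it contains a subgraph isomorphic to $\Gamma(p,q,k)$.*

*More precisely, there are a constant $c>0$ and pairs $(A_t,B_t)=(A_0,B_0)+O(t)$, with $B_t$ positive definite, such that every $G$ without such a subgraph satisfies*

$$\kappa_G(A_t,B_t)\ge c\,t^{-1/2}\qquad\text{for all small }t>0. \tag{5.2}$$

*Proof.* We may assume (2.2) and $p\ge q$. If $r=0$, then $B_0$ is positive definite and nearby pairs can be diagonalized with bounded condition number. So let $r\ge1$.

*Necessity.* Choose $J$ to have ones in the positions $(i,m+1-i)$ and $(m+1-i,i)$ for $i\le q$, ones in the positions $(i,i)$ for $q<i\le p$, and zeros elsewhere. Let $\Omega$ be the set of positions $(i,j)$ with $i,j\le r$ for which

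$$\min(i,j)\le k,\qquad\text{or}\qquad \min(i,j)\le k+q\ \text{ and }\ i+j\le2k+m .$$

The matrix $A_0$ vanishes on $\Omega$. Form $A_t$ by putting $t^{2r+1-i-j}$ in each position $(i,j)\in\Omega$. Let $B_t$ be the matrix of Lemma 5.1 with $\tau=t^{2r+1}$.

If $(i,j)\in\Omega$, $g\le i$ and $h\le j$, then $(g,h)\in\Omega$. The new entries lie between $t^{2r-1}=\tau/t^2$ and $t$. Hence all positions in $\Omega$ are dominant. So are the positions $(k+i,\,k+m+1-i)$ with $i\le q$, because they contain ones and all their predecessors lie in $\Omega$.

Let $M$ diagonalize $B_t$ with $\operatorname{cond}(M)\le ct^{-1/2}$, and order its columns as in Lemma 5.1. Consider the graph of the nonzero off-diagonal entries of $M^TA_tM$. By part (a), it contains $\Gamma(p,q)$ on the vertices $k+1,\dots,r$, and each of $1,\dots,k$ is adjacent to every other vertex up to $r$. If $k\ge1$, part (b) gives a nonzero $k\times k$ minor in the first $k$ rows and last $n-r$ columns. A nonzero term in its expansion assigns distinct partners to $1,\dots,k$. The graph therefore contains $\Gamma(p,q,k)$, which proves (5.2).

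*Sufficiency.* We first split off the finite eigenvalues. Write (2.2) as $A_0=\operatorname{diag}(A',\Lambda)$, $B_0=\operatorname{diag}(B',I)$. The matrix $A'$ is nonsingular and $(A'^{-1}B')^2=0$. Congruence by $\left[\begin{smallmatrix}I&K\\L&I\end{smallmatrix}\right]$ produces the off-diagonal blocks

$$A'K+L^T\Lambda,\qquad B'K+L^T .$$

If both vanish, then $K=A'^{-1}B'K\Lambda$. Iterating once gives $K=0$, and hence $L=0$. This linear map of $(K,L)$ is therefore bijective. By the implicit function theorem, every nearby pair is block diagonalized by a congruence near $I$. The trailing pair is near $(\Lambda,I)$ and can be diagonalized with bounded condition number.

We may thus assume that $\Lambda$ is absent, so that $n=m+2k$ and $A_0$ is nonsingular. If $k=0$, Theorem 4.1 or the remark preceding it finishes the proof. Let $k\ge1$.

By (2.1), it suffices to show that every sequence $(A_\nu,B_\nu)\to(A_0,B_0)$ with $B_\nu$ positive definite has a subsequence on which $\kappa_{\Gamma(p,q,k)}$ is bounded. We pass to subsequences without further comment. Congruence by $(A_0^{-1}A_\nu)^{-1/2}\to I$, defined by the binomial series, transforms $A_\nu$ to $A_0$. So we assume $A_\nu=A_0$.

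Let $\mathcal V=\ker B_0$, and let $\mathcal E\subseteq\mathcal V$ be spanned by the first $k$ unit vectors. Let $\mathcal F_\nu$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $B_\nu$. These eigenvalues tend to zero, so $\mathcal F_\nu\to\mathcal F\subseteq\mathcal V$. Two subspaces of equal dimension have a common complement. Choose $\mathcal U$ with

$$\mathcal V=\mathcal E\oplus\mathcal U=\mathcal F\oplus\mathcal U .$$

On $\mathcal U$ the form $A_0$ is nonsingular, with $p$ positive and $q$ negative eigenvalues. It is therefore nonsingular on the $A_0$-orthogonal complement of $\mathcal U$, which has dimension $2k$ and meets $\mathcal V$ exactly in $\mathcal E$. In this complement choose $u_1,\dots,u_k$ with $u_i^TA_0e_j=\delta_{ij}$. The vectors

$$u_i-\tfrac12\sum_{j=1}^k(u_i^TA_0u_j)\,e_j\qquad(i=1,\dots,k)$$

span a subspace $\mathcal T$ on which the form $A_0$ vanishes. We have

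$$\mathbb R^n=\mathcal V\oplus\mathcal T=\mathcal F\oplus\mathcal U\oplus\mathcal T . \tag{5.3}$$

Let $\mathcal U_\nu$ consist of the vectors that are both $B_\nu$-orthogonal and $A_0$-orthogonal to $\mathcal T$. In the limit the first condition defines $\mathcal V$, and the two conditions together define $\mathcal U$. Since $\dim\mathcal U=n-2k$, the $2k$ limiting equations are independent. Hence $\mathcal U_\nu\to\mathcal U$.

Let $\mathcal S_\nu$ be the $B_\nu$-orthogonal complement of $\mathcal U_\nu\oplus\mathcal T$. By (5.3), the angle between $\mathcal F_\nu$ and $\mathcal U_\nu\oplus\mathcal T$ is bounded away from zero. By Lemma 2.2, so is the angle between $\mathcal S_\nu$ and $\mathcal U_\nu\oplus\mathcal T$. Convergent orthonormal bases of $\mathcal S_\nu$, $\mathcal U_\nu$ and $\mathcal T$ thus form a matrix with a nonsingular limit. In this basis the pair is

$$\begin{bmatrix}*&*&X\\ *&A_U&0\\X^T&0&0\end{bmatrix},\qquad\operatorname{diag}(B_S,B_U,B_T),$$

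where the index $\nu$ is suppressed. The limit of $X$ is nonsingular because $A_0$ is. The limit of $B_T$ is positive definite by (5.3). The limit of $A_U$ is nonsingular, with $p$ positive and $q$ negative eigenvalues.

By Theorem 4.1, or the remark preceding it, $(A_U,B_U)$ is reduced to $\Gamma(p,q)$ by a matrix $M_U$ that is bounded together with its inverse. (If $m=0$ this block is absent.) Choose an orthogonal $Q$ that diagonalizes $B_T^{1/2}X^{-1}B_SX^{-T}B_T^{1/2}$, and apply

$$\operatorname{diag}\big(X^{-T}B_T^{1/2}Q,\ \ M_U,\ \ B_T^{-1/2}Q\big).$$

This congruence has bounded condition number. It makes the second matrix diagonal and replaces $X$ by $I_k$. The first matrix then has the pattern $\Gamma(p,q,k)$. ∎

With $B_0=0$ and $A_0$ nonsingular, the theorem shows that no edge can be removed from the patterns of Theorem 4.1(b) and Corollary 4.2.

The pairs in (5.2) do not depend on $G$. Choosing the pattern separately for each nearby pair therefore cannot lower the count (5.1).

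## 6. PRACTICAL CONSIDERATIONS

### Tridiagonal and Band Forms

In the next statement an empty matrix counts as definite.

**Corollary 6.1.** *Let $(A_0,B_0)$ be a regular semidefinite pair, and let $A_{11}$, of order $r$, be the matrix of the form $A_0$ on $\ker B_0$.*

*(a) The diagonal pattern is admissible if and only if $A_{11}$ is definite.*

*(b) The tridiagonal pattern is admissible if and only if $A_{11}$ is definite, or $r\le2$, or $r=3$ and $A_{11}$ is nonsingular.*

*(c) If $A_{11}$ is not definite, every admissible band pattern has at least $(r-1)/2$ superdiagonals.*

*Proof.* The number (5.1) vanishes exactly when $A_{11}$ is definite. This gives (a).

Suppose $A_{11}$ is not definite. Then $\Gamma(p,q,k)$ has a vertex of degree $r-1$ if $k=0$, and one of degree $r$ if $k\ge1$. This gives (c). It also gives the necessity in (b), since a path has no vertex of degree three.

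In the remaining cases of (b) the graph is $\Gamma(1,1,0)$, $\Gamma(2,1,0)$, $\Gamma(0,0,1)$, $\Gamma(1,0,1)$ or $\Gamma(0,0,2)$. Each of these is a path. ∎

Near a regular pair that violates the condition in (b), the accumulated transformation of the MDR algorithm has unbounded condition number. No choice of pivots, scaling or first column can prevent this.

### Scaling

A large condition number might be due only to the scaling of the columns of $M$, which is harmless in floating point arithmetic. The obstruction in Theorem 5.2 is not of that kind.

Scale the columns of a reducing matrix $M$ so that $Y=M^{-T}$ has unit columns $y_i$. Write $A=YTY^T$ and $B=YDY^T$. A relative error $u$ in $t_{ij}=t_{ji}$ corresponds to a change in $A$ of norm at least $|u\,t_{ij}|$. This change in $A$ is the same for every scaling of the columns.

From $d_iy_iy_i^T\preceq B$ we get $\|D\|\le\|B\|$. If $H=A-\sigma B$ is nonsingular, then $Y^{-1}=(T-\sigma D)Y^TH^{-1}$. Since $\|Y\|^2\le n$,

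$$\operatorname{cond}(M)\le n\,\|H^{-1}\|\,\big(\|T\|+|\sigma|\,\|B\|\big).$$

Near a regular pair, (2.2) shows that $\sigma$ can be fixed so that $H^{-1}$ stays bounded. Thus (5.2) forces some $|t_{ij}|$ to be at least a constant times $t^{-1/2}$. For a pattern that is not admissible, a relative error in one entry of the condensed form can therefore be amplified without bound when it is transformed back.

### Computation

The form in Theorem 4.1(a) is diagonal apart from a border of width $q$. For positive definite $B$, its construction needs a fixed number of symmetric eigenvalue decompositions, singular value decompositions and matrix products. For $q=1$ it is an arrowhead form and is already minimal.

The ordering in Lemma 3.1 was obtained by an existence argument. We do not claim that the factor $q(q+1)$ is best possible, and we give no rounding error analysis of the constructions.

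## 7. EXAMPLES

**Example 1.** Let

$$A=\begin{bmatrix}0&t^2&t&1\\t^2&1&0&0\\t&0&1&0\\1&0&0&0\end{bmatrix},\qquad B=\operatorname{diag}(t^{12},t^8,t^4,1).$$

As $t\to0$, $A$ tends to an orthogonal matrix with one negative eigenvalue. Apply Lemma 5.1 to $(A,t^4B)$ with $r=4$ and $\tau=t^4$. The positions $(1,2)$, $(1,3)$ and $(1,4)$ are dominant. Every reduction to tridiagonal-diagonal form therefore has condition number at least $ct^{-1/2}$, although the pair already has only three nonzero entries above the diagonal.

**Example 2.** In the $20\times20$ test problem of [4, Section 6, Table 1], $\ker B$ has dimension two and $A_{11}$ has the eigenvalues $1.4$ and $-1.7$. The type is $(1,1,0)$. The pair itself can be diagonalized, but the nearby pairs cannot all be diagonalized with bounded condition number. One entry above the diagonal is necessary and sufficient. If two more eigenvalues of $B$ in that table are replaced by zero, then $r=4$ and the tridiagonal pattern is no longer admissible.

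**Example 3.** A vibration problem with $k$ independent linear constraints leads to

$$A_0=\begin{bmatrix}0&C\\C^T&K\end{bmatrix},\qquad B_0=\begin{bmatrix}0&0\\0&B_2\end{bmatrix},$$

where $C$ has full row rank $k$ and $B_2$ is positive definite. The type is $(0,0,k)$. The minimal pattern has $k(k+1)/2$ entries above the diagonal, and the tridiagonal pattern is admissible exactly when $k\le2$.

**Example 4.** Without regularity, a minimal pattern need not be unique. Let

$$A_0=\operatorname{diag}(0,\Lambda),\qquad \Lambda=\operatorname{diag}(1,2,3),\qquad B_0=\operatorname{diag}(0,I_3).$$

For a nearby pair, a well-conditioned congruence transforms $B$ to $\operatorname{diag}(\beta,I_3)$. An orthogonal transformation of the last three coordinates then makes $A$ either an arrowhead matrix or a tridiagonal matrix. Hence both the star and the path on four vertices are admissible.

No disconnected pattern is admissible. To see this, let $A_t$ be $A_0$ with its first row and column replaced by $(0,t,t,t)$. Suppose that $(A_t,B_0)$ is reduced to a disconnected pattern with bounded condition number as $t\to0$. After a permutation and a bounded scaling of columns, the reducing matrix is $\left[\begin{smallmatrix}1&v^T\\0&Q\end{smallmatrix}\right]$, with $Q$ orthogonal and $v$ bounded. It transforms $A_t$ to

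$$\begin{bmatrix}0&t\,e^TQ\\t\,Q^Te&Q^T\Lambda Q+O(t)\end{bmatrix},\qquad e=(1,1,1)^T .$$

Take the columns of $Q$ whose vertices lie outside the component of the first vertex. Along a subsequence they converge to a basis of a nonzero invariant subspace of $\Lambda$ orthogonal to $e$. No such subspace exists.

Removing an edge disconnects the star or the path, so both are minimal, and they are not isomorphic.

## REFERENCES

1. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34:1464–1499 (2013).
2. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139:165–170 (1990).
3. J. Borcea, P. Brändén, and T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* 22:521–567 (2009).
4. A. Bunse-Gerstner, An algorithm for the symmetric generalized eigenvalue problem, *Linear Algebra Appl.* 58:43–68 (1984).
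5. S. Chandrasekaran, An efficient and stable algorithm for the symmetric-definite generalized eigenvalue problem, *SIAM J. Matrix Anal. Appl.* 21:1202–1228 (2000).
6. C. R. Crawford, A stable generalized eigenvalue problem, *SIAM J. Numer. Anal.* 13:854–860 (1976).
7. A. Dmytryshyn, Miniversal deformations of pairs of symmetric matrices under congruence, arXiv:1104.2530.
8. G. Fix and R. Heiberger, An algorithm for the ill-conditioned generalized eigenvalue problem, *SIAM J. Numer. Anal.* 9:78–88 (1972).
9. N. Mastronardi and P. Van Dooren, The antitriangular factorization of symmetric matrices, *SIAM J. Matrix Anal. Appl.* 34:173–196 (2013).
10. C. Mehl, Anti-triangular and anti-$m$-Hessenberg forms for Hermitian matrices and pencils, *Linear Algebra Appl.* 317:143–176 (2000).
11. R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189 (2026).
12. M. Stewart, Spectral transformation for the dense symmetric semidefinite generalized eigenvalue problem, arXiv:2411.03534 (2024).
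13. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36:423–439 (1965).
14. F. Tisseur, Tridiagonal-diagonal reduction of symmetric indefinite pairs, *SIAM J. Matrix Anal. Appl.* 26:215–232 (2004).
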